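# Nonparametric curve estimation with missing data: A general reduction to complete samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $X\in[0,1]^d$ is always observed and $Y$ is missing at random, with an unknown observation probability that is $s$-Hölder and at least $p_{\min}$. For each $\rho<p_{\min}$ we select $\lfloor\rho n\rfloor$ complete cases to which the exponential bounds for iid samples can be transferred, whatever the law of $(X,Y)$. Every complete-data estimator with a sub-Gaussian error bound then keeps its rate, apart from an added term $n^{-\min(s/d,1/2)}$ times a power of $\log n$. When $X$ has a $t$-Hölder density bounded above and below, we also determine how many iid complete observations any method can produce, up to a fixed total variation error. The number is asymptotic to $p_{\min}n$ if $s>d/2$. If $s<d/2$, its order is $n^{2s/d}$ when $t\le s$, and $\min\{n^{2t/d},n^{2sk/(2s+(k-1)d)}\}$ when $t>s$ and $1/p_{\min}$ is not an integer, where $k=\lceil 1/p_{\min}\rceil$. Applications include regression with missing covariates and marginal density estimation.

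*Keywords:* Missing data; Nonparametric; Empirical process; Deficiency; Bernoulli factory

## 1. Introduction

When part of the data is missing, the theory of a curve estimator usually has to be rebuilt. Mojirsheibani (2007), extending Cheng and Chu (1996), sought one method for all such problems. That paper imputes $g(Z)$ by kernel regression for every $g$ in a class, bounds the resulting empirical process, and deduces rates for regression and density estimates. These rates are much slower than those for complete data, and they require a smooth covariate density and smooth conditional means. Behind that work lies a more basic question: how much of the theory of complete samples can be used, unchanged, when data are missing at random?

We give two answers. First, one subsample, chosen without looking at the values of $Y$, inherits the exponential bounds of all complete-data procedures at an explicit and nearly optimal price. Conditions are placed only on the missingness mechanism. Second, for covariate densities bounded above and below, we find how many complete observations an incomplete sample is worth.

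Let $(Z_i,\delta_i)$, $i\le n$, be iid, where $Z=(X,Y)\in[0,1]^d\times\mathbb R^p$ has law $F$, and $Y$ is seen only if $\delta=1$. The data are $\mathscr D_n=\{(X_i,\delta_i,\delta_iY_i)\}$. We assume throughout that $Y$ is missing at random (MAR):
$$P(\delta=1\mid X,Y)=\pi(X).$$
A *reduction of size $m$* is any randomized map from $\mathscr D_n$ to an $m$-tuple $\widehat{\mathbf Z}=(\widehat Z_1,\dots,\widehat Z_m)$. It may delete, impute or invent observations. We compare the law of $\widehat{\mathbf Z}$ with the product measure $F^m$. The least worst-case total variation distance is the deficiency of Le Cam (1964), which is also the criterion in sample amplification (Axelrod et al., 2024).

If $\pi$ is known, rejection sampling solves the problem. If nothing is smooth, even $EY$ has no uniformly consistent estimator (Robins and Ritov, 1997). The closest earlier work between these extremes is that of Thams et al. (2023), who transfer tests by resampling with known or estimated weights. Their general guarantee covers $o(\sqrt n)$ resampled points. Rejection sampling with an estimate of an $s$-Hölder $\pi$ makes an error $n^{-s/(2s+d)}$ per observation, so the usual Hellinger bound covers $o(n^{2s/(2s+d)})$ points, which is never a positive fraction.

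Other methods use the structure of the target. Higher-order influence functions treat one functional at a time (Liu et al., 2017). Doubly robust curve estimators gain from estimating conditional means or densities given $X$ (Foster and Syrgkanis, 2023; Kennedy et al., 2023). Likelihood methods reach complete-data rates, up to logarithms, from a model for the joint density of $Z$ (Chérief-Abdellatif and Näf, 2026; Zou et al., 2026). Here the law of $Y$ given $X$ is arbitrary.

Let $\|\cdot\|_{C^s}$ be the largest of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and the Hölder constants, of exponent $s+1-\lceil s\rceil$, of the highest ones. Fix $s>0$, $t\ge0$ and $0<p_{\min}<1<L$. We use two conditions.

$(p)$ $\ \pi\ge p_{\min}$ *and* $\|\pi\|_{C^s}\le L$.

$(\mathscr F_t)$ $\ X$ *has a density with* $1/L\le f\le L$ *on* $[0,1]^d$. *If* $t>0$, *then also* $\|f\|_{C^t}\le L$.

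Constants $c,C,n_0$ and all order symbols are uniform over the models that satisfy the conditions in force.

**Theorem 1.1.** *Let $0<\rho<p_{\min}$ and $m=\lfloor\rho n\rfloor$. There is a reduction of size $m$, depending only on $n,d,s,p_{\min},\rho$, such that under $(p)$, for $n\ge n_0$, every $F$ and every Borel set $A$,*
$$P\{\widehat{\mathbf Z}\in A\}\le e^{\kappa_n}\sqrt{F^m(A)}+e^{-c\log^2n},\qquad \kappa_n=n^{(1-2s/d)_+}(\log n)^{C},\tag{1}$$
*where $C\ge2$. If also $s>d/2$ and $(\mathscr F_0)$ holds, then $\sup_A|P\{\widehat{\mathbf Z}\in A\}-F^m(A)|\to0$ uniformly.*

The power of $n$ in $\kappa_n$ cannot be lowered.

**Theorem 1.2.** *Let $s<d/2$, $0<\rho<1$, $m=\lfloor\rho n\rfloor$ and $n\ge n_0$. For every reduction of size $m$ there are a model satisfying $(p)$, with uniform $X$ and binary $Y$, and a set $A$ such that*
$$F^m(A)\le\exp(-cn^{1-2s/d})\quad\text{and}\quad P\{\widehat{\mathbf Z}\in A\}\ge1/2 .$$

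Now fix $0<\varepsilon<1$. Let $m_n$ be the largest size of a reduction whose law is within $\varepsilon$ of $F^m$ in total variation, for all models satisfying $(p)$ and $(\mathscr F_t)$.

**Theorem 1.3.** *Put $k=\lceil1/p_{\min}\rceil$.*

(i) *If $s>d/2$, then $m_n/n\to p_{\min}$.*

(ii) *If $s<d/2$ and $t\le s$, then $m_n\asymp n^{2s/d}$.*

(iii) *If $s<d/2$, $t>s$ and $1/p_{\min}$ is not an integer, then*
$$m_n\asymp\min\left\{n^{2t/d},\ n^{2sk/(2s+(k-1)d)}\right\}.$$

Thus, when $s>d/2$, not knowing $\pi$ costs nothing to first order. When $s<d/2$, the value of $p_{\min}$ can enter the exponent. For $s=1$, $d=3$ and $t=2$, the sample is worth about $n^{4/5}$ complete observations if $p_{\min}=0.6$, and about $n^{8/11}$ if $p_{\min}=0.3$. Informally, each retained case must be balanced by $1/\pi-1$ incomplete cases at nearly the same place, and this calls for clusters of $k$ points.

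**Remark 1.1.** We do not determine the order of $m_n$ in two boundary cases. At $s=d/2$, monotonicity gives $m_n=n^{1-o(1)}$. If $1/p_{\min}$ is an integer in (iii), the upper bound holds as stated and the lower bound holds with $k+1$ in place of $k$. Our logarithmic factors are large, and the reductions are not proposed for moderate sample sizes.

## 2. Construction of the selected sample

Put $\ell=\lceil\log n\rceil$, and call a quantity *negligible* if it is $O(e^{-c\ell^2})$. We shall equalize the observation probabilities within small blocks, and then remove their unknown common value by symmetry. Two lemmas are needed. Both are proved in Section 4.

The first turns unbiased estimates of a parameter into an almost exact draw from a distribution that depends on it. The Taylor expansion with independent estimates is the one used for functionals by Koltchinskii and Li (2023). Here the expansion must also be a probability vector.

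**Lemma 2.1.** *Let $\Theta\subset\mathbb R^D$ be compact, $\Omega$ finite, and $0<R\le1\le M$. For $\omega\in\Omega$, let $Q_z(\omega)$ be holomorphic near $\{z\in\mathbb C^D:\operatorname{dist}(z,\Theta)\le R\}$ and real for real $z$. Suppose that $\sum_\omega Q_z(\omega)=1$ and*
$$|Q_z(\omega)|\le MQ_\theta(\omega)\quad\text{whenever }\theta\in\Theta,\ |z-\theta|\le R .$$
*Put $\eta=R/(12MD)$. There is a probability vector $\widehat Q=\widehat Q(T_0,\dots,T_J)$ on $\Omega$ with the following properties.*

(a) *Always $\widehat Q\le2Q_{\theta_0}$ for some $\theta_0\in\Theta$ determined by $T_0$.*

(b) *Let $\theta\in\Theta$, and fix $T_0$ with $|T_0-\theta|\le\eta$. If $T_1,\dots,T_J$ are independent, with mean $\theta$ and $E[|T_j-\theta|;\,|T_j-\theta|>\eta]\le\zeta\eta$, then*
$$|E\widehat Q-Q_\theta|\le M(2^{-J}+\zeta)Q_\theta .$$

The second lemma arranges an arbitrary design into blocks. Its proof uses the outlier removal idea of Dunagan and Vempala (2004). Let $D$ be the number of monomials of degree less than $s$ in $d$ variables, and put
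$$b=\ell^7,\qquad B=b^{2D+1},\qquad N_0=B^K .$$
Here $K=K(s,d)$ is so large that $(B/N_0)^{s/d}\le1/B$ and, if $s>d/2$, also $\ell B^{2s/d}N_0^{1-2s/d}\to0$.

**Lemma 2.2.** *For $n\ge n_0$ and any $X_1,\dots,X_n\in[0,1]^d$, the indices can be split, in at most $2\ell$ rounds, into blocks of size $b$ and a remainder of size at most $N_0$. Each round has disjoint groups $G$ of indices, with $B/2\le|G|\le B$, and each block formed in that round lies in one of them. Moreover:*

(a) *Each group carries vectors $w_i$, $i\in G$, of dimension at most $D$, with $\sum_Gw_iw_i^T=|G|I$ and $|w_i|\le\ell$. On $G$, every polynomial in $\lfloor nX_i\rfloor/n$ of degree less than $s$ is a linear function of $w_i$.*

(b) *If $i,j$ lie in the same block of $G$, then $|w_i-w_j|\le1/b$.*

(c) *The diameters $d_G$ of the sets $\{X_i:i\in G\}$ satisfy $d_G^s\le C/B$ and*
$$\sum_G|G|d_G^{2s}\le C\ell B^{2s/d}\max\{n^{1-2s/d},N_0^{1-2s/d}\}.$$

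Put $\lambda=(\rho/p_{\min})^{1/5}$ and $\gamma=\lambda^3p_{\min}$. After applying Lemma 2.2, the reduction has five steps.

*Step 1.* Multiply each $\delta_i$ by an independent Bernoulli$(\lambda)$ variable. In this section $\delta_i$ denotes the product, whose conditional mean is $\pi_i=\lambda\pi(X_i)\in[\lambda p_{\min},\lambda]$. Give each index an independent label. It is *main* with probability $\lambda$ and *pilot* with probability $(1-\lambda)/2$. Otherwise it is a uniformly chosen triple $(j,a,r)$, with $1\le j\le2\ell$, $1\le a\le B/b$ and $0\le r\le\ell^2$.

*Step 2.* Consider the $a$th block of a group $G$ of round $j$. Let $T_r$ be the least-squares coefficient of $\delta_i$ on $w_i$, over those $i\in G$ labelled $(j,a,r)$. Put $T_r=0$ if the Gram matrix is singular. No $\delta_i$ enters two of these estimates.

*Step 3.* Let $H$ be the set of main indices of the block, and let $i_0$ be the first index of the block. Define
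$$q_i(z)=\lambda\frac{z^Tw_{i_0}}{z^Tw_i},\qquad Q_z(\xi)=\prod_{i\in H}q_i(z)^{\xi_i}(1-q_i(z))^{1-\xi_i},\quad \xi\in\{0,1\}^H .$$
Take $\Theta=\{\theta:\gamma\le\theta^Tw_i\le1\text{ for all }i\in G\}$ and $R=\gamma/(2\ell)$. By Lemma 2.2(a), $|\theta|\le1$ on $\Theta$. If $\operatorname{dist}(z,\Theta)\le R$, then $|z|\le2$ and $|z^Tw_i|\ge\gamma/2$, so $|q_i(z)-\lambda|\le4/(\gamma b)$. Since $|H|\le b$, Lemma 2.1 applies with $M=M(\lambda,\gamma)$, $\eta\asymp1/\ell$ and $J=\ell^2$. Draw $\xi$ from $\widehat Q$, and call $i\in H$ a *survivor* if $\delta_i\xi_i=1$.

*Step 4.* Draw $K_H\sim\mathrm{Bin}(|H|,\gamma)$ and select $K_H$ survivors at random. If there are too few, select none.

*Step 5.* Let $\hat\pi_i$ be the larger of $\lambda p_{\min}$ and the mean of the pilot $\delta$'s within distance $n^{-1/(2d)}$ of $X_i$, an empty mean being zero. Select each main index of the remainder with probability $\delta_i\gamma/\hat\pi_i$.

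Let $S$ be the set of all selected indices. The output $\widehat{\mathbf Z}$ lists $m$ cases drawn from $S$ without replacement. It is arbitrary if $|S|<m$.

**Proof of Theorem 1.1.** Write $\mathbf Z=(Z_1,\dots,Z_n)$, including the missing values. By MAR, given $\mathbf Z$ and the labels, the $\delta_i$ are independent Bernoulli$(\pi_i)$ variables.

1. *A polynomial model.* For each group, take the Taylor polynomial of $\lambda\pi$ at one of its points and evaluate it at $\lfloor nX_i\rfloor/n$. This gives a vector $\theta_G$ with
$$|\theta_G^Tw_i-\pi_i|\le C(d_G^s+1/n)\le C/B,\qquad i\in G.\tag{2}$$
In particular $\theta_G\in\Theta$. Given its label, an index is used by at most one group. Put $\bar\pi_i=\theta_G^Tw_i$ if it is used by $G$, and $\bar\pi_i=\pi_i$ if it is used by none.

Let $\bar P$ be the law of the whole experiment with $\bar\pi_i$ in place of $\pi_i$. The $\bar\pi_i$ stay away from 0 and 1. Hence $W=dP/d\bar P$ satisfies
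$$\bar EW^2=E\prod_i\left(1+\frac{(\pi_i-\bar\pi_i)^2}{\bar\pi_i(1-\bar\pi_i)}\right)\le e^{\omega_n},\tag{3}$$
where, by (2) and Lemma 2.2(c),
$$\omega_n=C\ell B^{2s/d}\max\{n^{1-2s/d},N_0^{1-2s/d}\}+C/n .$$

2. *A good event.* Let $\nu_G\asymp b/\ell^3=\ell^4$ be the expected number of indices of $G$ with a given triple label. Put $e_n=1$ in general, and $e_n=n^{-c}$, with $c$ small, under $(\mathscr F_0)$. Let $\mathbb E_n$ be the event on which

- (E1) every Gram matrix in Step 2 is at least $(\nu_G/2)I$;
- (E2) $|T_0-\theta_G|\le\eta$ in every block;
- (E3) $|\hat\pi_i-\pi_i|\le e_n$ for all $i$;
- (E4) every block has at least $K_H$ survivors, and $|S|\ge m$.

We show that $P(\mathbb E_n^c)$ is negligible. A Gram matrix has mean $\nu_GI$. Each entry is a sum of independent terms bounded by $\ell^2$, with total variance at most $\nu_G\ell^2$. Bernstein's inequality gives (E1).

Condition on $\mathbf Z$ and on labels satisfying (E1). Under either law, Hoeffding's inequality shows that
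$$|T_r-ET_r|>x\quad\text{has probability at most}\quad Ce^{-c\ell^4x^2}.\tag{4}$$
The mean of $T_r$ is $\theta_G$ under $\bar P$. Under $P$ it is within $C\sqrt B/B=o(\eta)$ of $\theta_G$, by (2). This gives (E2).

Condition (E3) is automatic if $e_n=1$. Under $(\mathscr F_0)$, outside a negligible event each pilot mean has at least $c\sqrt n$ terms, and its bias is $O(n^{-(s\wedge1)/(2d)})$. Hoeffding's inequality then gives (E3).

For (E4), outside a negligible event every $|H|$ is at least $\lambda b/2$. By Lemma 2.1(a), the conditional law of the survivor indicators is at most twice that of independent indicators with means at least $\lambda^2p_{\min}-o(1)$. Since $\lambda^2p_{\min}>\gamma$, a block has too few survivors with probability at most $Ce^{-cb}$. Finally, $\sum_HK_H$ is binomial, with at least $n-N_0$ trials and success probability $\lambda\gamma>\rho$.

3. *Domination under $\bar P$.* Condition on $\mathbf Z$, the labels, the pilot data and all the $T_0$, and suppose that (E1)–(E3) hold. The blocks are then independent. By (4) and Lemma 2.1(b), in each block $\xi$ has law at most $(1+\zeta_n)Q_{\theta_G}$, with $\zeta_n$ negligible. It is independent of the main $\delta_i$.

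If $\xi$ had law $Q_{\theta_G}$, the variables $\delta_i\xi_i$, $i\in H$, would be iid with mean $\lambda\theta_G^Tw_{i_0}$. By symmetry, Step 4 would then succeed and select a given $S_0\subset H$ with probability at most
$$P\{K_H=|S_0|\}\Big/\binom{|H|}{|S_0|}=\gamma^{|S_0|}(1-\gamma)^{|H|-|S_0|}.$$
The main indices of the remainder are selected independently, with probabilities within $e_n$ of $\gamma$. Multiply these bounds and average over the labels. For every $S_0\subset\{1,\dots,n\}$ we get
$$\bar P\{S=S_0,\mathbb E_n\mid\mathbf Z\}\le\Gamma_n(\lambda\gamma)^{|S_0|}(1-\lambda\gamma)^{n-|S_0|},\qquad\Gamma_n=(1+\zeta_n)^ne^{CN_0e_n}.$$
The right side is $\Gamma_n$ times a permutation invariant law. So, given $\mathbf Z$, each ordered $m$-tuple of distinct indices is output on $\mathbb E_n$ with probability at most $\Gamma_n(n-m)!/n!$. Summing over tuples and integrating over $\mathbf Z$ gives
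$$\bar P\{\widehat{\mathbf Z}\in A,\mathbb E_n\}\le\Gamma_nF^m(A).\tag{5}$$

4. *Return to $P$.* By (3), (5) and the Cauchy–Schwarz inequality,
$$P\{\widehat{\mathbf Z}\in A\}\le\sqrt{e^{\omega_n}\Gamma_nF^m(A)}+P(\mathbb E_n^c).$$
Since $B$ and $N_0$ are powers of $\ell$, this is (1). We also have
$$P\{\widehat{\mathbf Z}\in A\}\le\Gamma_nF^m(A)+\sqrt{e^{\omega_n}-1}+P(\mathbb E_n^c).$$
If $s>d/2$ and $(\mathscr F_0)$ holds, then $\omega_n\to0$ and $\Gamma_n\to1$. Applying the last bound to $A$ and to its complement finishes the proof. □

## 3. Applications to regression, density estimation and function-indexed parameters

Let $\widehat{\mathbf Z}$ be the sample of Theorem 1.1, and put
$$r_n=2\sqrt{\kappa_n/m}\asymp n^{-\min(s/d,1/2)}(\log n)^{C/2}.$$
We assume $(p)$, but not $(\mathscr F_t)$. Estimators and suprema are taken to be measurable.

**Theorem 3.1.** *Let $\mathcal E(Z_1,\dots,Z_m)$ be the error of a complete-data estimator, and suppose that*
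$$F^m\{\mathcal E>C_0\varepsilon\}\le C_0e^{-m\varepsilon^2}\quad\text{for all }\varepsilon\ge\varepsilon_m.\tag{6}$$
*Then, for $n\ge n_0$ and $\varepsilon\ge\varepsilon_m\vee r_n$,*
$$P\{\mathcal E(\widehat{\mathbf Z})>C_0\varepsilon\}\le\sqrt{C_0}\,e^{-m\varepsilon^2/4}+e^{-c\log^2n}.$$
*In particular, $\mathcal E(\widehat{\mathbf Z})=O(\varepsilon_m+r_n)$ almost surely.*

**Proof.** Use (1), the inequalities $\log^2n\le\kappa_n\le m\varepsilon^2/4$, and the Borel–Cantelli lemma. □

The comparisons below take $s=1$. This corresponds to condition $(\mathscr V)$ of Mojirsheibani (2007) for $g\equiv1$, which the proofs there use.

### 3.1. Least-squares regression with missing covariates

Let $U$ be a bounded response and $(V,Y)$ the covariates. Take $X=(U,V)\in[0,1]^d$, so that missingness may depend on the response. Suppose that $\psi^*=E(U\mid V,Y)$ lies in a uniformly bounded class $\Psi$ whose sup-norm covering numbers satisfy $\log\mathscr N_\infty(\varepsilon,\Psi)\le M\varepsilon^{-\alpha}$, $\alpha>0$. Let $\psi_n$ minimize the squared error on $\widehat{\mathbf Z}$ over a minimal $\varepsilon_m$-cover of $\Psi$, where $\varepsilon_m=m^{-1/(2+\alpha)}$.

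The excess loss of $\psi$ is bounded, has mean $\|\psi-\psi^*\|_{L_2(F)}^2$, and has variance at most a constant times its mean. Bernstein's inequality and a union bound over the cover therefore give (6). Hence
$$\|\psi_n-\psi^*\|^2_{L_2(F)}=O\big(n^{-2/(2+\alpha)}+r_n^2\big)\quad\text{a.s.}$$
This is the complete-data rate whenever $s>d/(2+\alpha)$, for every design. For $s=1$ the exponent is $2/\max(2+\alpha,d)$. The exponent that the 2007 paper obtains for this squared error is at most $1/(2+\alpha+d)$.

**Example 1** (*Hölder functions*). For a $\beta$-Hölder ball on $[0,1]^q$ we have $\alpha=q/\beta$. The minimax rate $n^{-2\beta/(2\beta+q)}$ is attained as soon as $s>d\beta/(2\beta+q)$.

### 3.2. Marginal density estimation

Suppose that the density $p_0$ of $Y$ lies in a class with Hellinger bracketing entropy at most $M\varepsilon^{-\alpha}$, where $0<\alpha<2$. Wong and Shen (1995, Theorems 1 and 2) show that the Hellinger error of the maximum likelihood estimator satisfies (6) with $\varepsilon_m\asymp m^{-1/(2+\alpha)}$. Computed from $\widehat{\mathbf Z}$, its error is thus $O(n^{-1/(2+\alpha)}+r_n)$ almost surely.

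Next let $p_0$ be $\beta$-Hölder on $\mathbb R^p$, with compact support. A kernel estimate of suitable order, with bandwidth $m^{-1/(2\beta+p)}$, has expected $L_1$ error $O(m^{-\beta/(2\beta+p)})$. Changing one observation changes this error by $O(1/m)$, so McDiarmid's inequality gives (6). The $L_1$ rate under MAR is therefore $n^{-\beta/(2\beta+p)}+r_n$.

### 3.3. Function-indexed parameters

Let $\mathscr G$ be uniformly bounded, with $\log\mathscr N_\infty(\varepsilon,\mathscr G)\le M\varepsilon^{-\alpha}$. Dudley's entropy bound and McDiarmid's inequality give (6) for the empirical process, and so
$$\sup_{g\in\mathscr G}\Big|\frac1m\sum_{i\le m}g(\widehat Z_i)-Eg(Z)\Big|=O\big(n^{-1/\max(2,\alpha)}\log n+r_n\big)\quad\text{a.s.}$$
For $s=1$ the exponent is $1/\max(2,\alpha,d)$, against $1/(2+\alpha+d)$ in Theorem 1.3 of the 2007 paper.

Theorem 1.2 shows that the general inequality (1) is nearly sharp. We do not claim that the term $r_n$ is needed in each of these particular problems.

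## 4. Proofs of the remaining results

We first state two more lemmas. The first gives the impossibility results. Its prior, made of bumps with random signs, is of the type used by Robins et al. (2009). As before, $k=\lceil1/p_{\min}\rceil$.

**Lemma 4.1.** *Let $N=g^d\ge m$, with integers $g=g_n\to\infty$. For suitable constants $c_1,C_1$, consider the two cases*

(I) $\ a=c_1g^{-s}$ *and* $\Delta=n^kN^{1-k}/m$;

(II) $\ N\ge C_1n$, $\ a=c_1g^{-(s\vee t)}$ *and* $\Delta=0$.

*In either case, for every reduction of size $m$ there are a model satisfying $(p)$ and $(\mathscr F_t)$, with binary $Y$, and a set $A$ such that*
$$F^m(A)\le e^{-cma^2},\qquad P\{\widehat{\mathbf Z}\notin A\}\le\frac C{ma^2}+C\Delta+o(1).$$
*In case (I), $X$ is uniform.*

A *Poisson sample of rate $\nu$* consists of a Poisson$(\nu)$ number of iid observations. A *coin* is a Bernoulli variable. Put $h_0=(\ell^5/n)^{1/d}$, and fix $0<p_1<p_{\min}$ and $c_2>0$.

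**Lemma 4.2.** *Assume $(p)$ and $(\mathscr F_t)$, and let $x\in[0,1]^d$. From the points of a Poisson sample of rate $\nu\asymp n$ that lie within sup-distance $h_0$ of $x$, one can make a coin with any one of the following means:*

(a) $\ p_{\min}/(2\pi(x))+O(n^{-s/d})$;

(b) $\ 1/(2Lf(x))+O(n^{-t/d})$, *if $t>0$;*

(c) $\ a_0+a_1/\pi_*(x)$ *plus a negligible error, if $t\ge s$, for any given $a_0,a_1$ with $c_2\le a_0+a_1/y\le1-c_2$ for all $y\in[p_1,2]$.*

*Here $\pi_*$ is a nonrandom function, not depending on $a_0,a_1$, such that $e=\pi/\pi_*-1$ satisfies $\|e\|_\infty\le Ch_0^s$ and $\|e\|_{C^s}\le C$.*

**Proof of Theorem 1.2.** Use case (I) of Lemma 4.1 with $N\sim Kn$, for a large constant $K$. Then $\Delta=O(1/K)$ and $ma^2\asymp n^{1-2s/d}\to\infty$. □

**Proof of Theorem 1.3.** Deleting output points does not increase total variation, so it is enough to rule out one value of $m$ for each upper bound. Put
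$$m_*=n^{2sk/(2s+(k-1)d)}.$$

1. *Part (i).* Theorem 1.1 gives $\liminf m_n/n\ge p_{\min}$. For the converse, let $\pi\equiv p_{\min}$ and $f\equiv1$. Divide $[0,1]^d$ into $n^{3d}$ equal cubes, give them independent random signs, and let $Y$ be the sign of the cube containing $X$. Take $m=\lceil(p_{\min}+2u)n\rceil$, where $u>0$.

With probability tending to one, a true sample of size $m$ lies in distinct cubes and carries their signs. Also with probability tending to one, $\mathscr D_n$ reveals at most $(p_{\min}+u)n$ signs. A reduction therefore produces such a tuple with average probability at most $2^{-un}+o(1)$.

2. *Upper bounds in (ii) and (iii).* In case (I) of Lemma 4.1, take $N\sim m_*^{d/(2s)}$ and $m=\lceil Km_*\rceil$. Then $n^kN^{1-k}\asymp a^{-2}\asymp m_*$. The total variation distance is at least $1-e^{-cK}-C/K-o(1)$, which exceeds $\varepsilon$ for large $K$. Thus $m_n\le Cm_*$.

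If $s\vee t<d/2$, case (II) with $N\asymp n$ gives $m_n\le Cn^{2(s\vee t)/d}$ in the same way. If $t\ge d/2$, the minimum in (iii) is $m_*$.

3. *Preparation for the lower bounds.* Up to an exponentially small error, $\mathscr D_n$ supplies any fixed number of independent Poisson samples of a common rate $\nu\asymp n$. Two Poisson processes with intensities $\Lambda,\Lambda'$ are within $\{\int(\sqrt{d\Lambda}-\sqrt{d\Lambda'})^2\}^{1/2}$ in total variation. A process with intensity $2mF$ yields $m$ iid points with probability tending to one. So it suffices to produce, up to $o(1)$, a Poisson process with intensity
$$\Lambda(dz)=2m\{1+O(u_n)\}F(dz),\qquad\text{where }mu_n^2\text{ is at most a small constant}.\tag{7}$$

We shall need coins from Lemma 4.2 at random sites. In both constructions below, the number of sites in any fixed cube of side $5h_0$ is at most $2k$ times a variable of mean $O(n^{-c})$ that is Poisson or a sum of independent indicators. The exponent $c$ does not depend on the number of samples. This variable reaches $j$ with probability $O(n^{-cj})$. By a union bound over $O(n)$ cubes, there is a constant $J_1$ such that, with probability tending to one, each site has fewer than $J_1$ others within sup-distance $2h_0$.

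Colour the sites greedily with $J_1$ colours, so that sites of one colour are more than $2h_0$ apart. Reserve a separate Poisson sample for each colour. Different coins then use disjoint parts of these samples. At a cost of $o(1)$, we may thus treat all coins as conditionally independent.

4. *Lower bound in (ii).* Let $m=\lfloor cn^{2s/d}\rfloor$, with $c$ small. Thin one Poisson sample to rate $4m/p_{\min}$, and keep each of its complete cases if a coin of type (a) at that point succeeds. The sites are sparse, since $mh_0^d=O(n^{-c})$. This gives (7) with $u_n=n^{-s/d}$.

5. *Lower bound in (iii).* Let $m=\lfloor c\min\{m_*,n^{2t/d}\}\rfloor$, with $c$ small. Divide $[0,1]^d$ into cells of side $h\sim m_*^{-1/(2s)}$. Since $s<d/2$ and $k\ge2$,
$$n(nh^d)^{k-1}\asymp m_*,\qquad nh^d\le n^{-c},\qquad h_0^2\le h\le h_0.\tag{8}$$

*Weights.* Since $1/p_{\min}$ is not an integer, we may take $p_1\in(1/k,p_{\min})$. For $v\in[0,1]^d$, let $U_v$ be the uniform density on $v+\tau([0,1]^d-v)$, with $\tau$ a small constant. Add to $U_v$ the polynomial of degree less than $s$ for which the sum $K_v$ satisfies
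$$\int_{[0,1]^d}K_vq=q(v)\quad\text{for all polynomials }q\text{ of degree less than }s .$$
The added polynomial is $O(\tau)$, so $\int K_v^-=O(\tau)$. Put
$$H_v=\frac{(1/p_1-1)K_v^++K_v^-}{k-1}+c_v,$$
where the constant $c_v$ makes $\int H_v=1$. As $1/p_1-1<k-1$, we have $\inf_vc_v>0$ when $\tau$ is small. Hence
$$w(v,v',\delta,y)=H_v(v')+\frac{K_v(v')}{k-1}\Big(1-\frac\delta y\Big)$$
lies between two positive constants $c$ and $C_2$, for $\delta\in\{0,1\}$ and $y\ge p_1$.

*Candidates.* Fix $J$ with $(nh^d)^J\le n^{-2}$. Use $J$ layers, each made of $k$ Poisson samples. If a sample has $j$ points in a cell, pick one of them at random with probability $\min(j/J,1)$. The picked point has subdensity $\nu f(x)J^{-1}\{1+O(n^{-2})\}$.

If all $k$ samples of a layer give a point in the cell, these points form a *candidate*. Denote their positions by $x_0,\dots,x_{k-1}$, and by $v_0,\dots,v_{k-1}$ after the cell is rescaled to $[0,1]^d$. Accept the observation at $x_0$ if it is complete and all the following coins succeed:

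- a coin (c) at $x_0$, for the mean $p_1/(2\pi_*(x_0))$;
- for each $i\ge1$, a coin (b) at $x_i$;
- for each $i\ge1$, a coin (c) at $x_i$, for the mean $w(v_0,v_i,\delta_i,\pi_*(x_i))/(2C_2)$.

The cells meeting a cube of side $5h_0$ hold on average $O(\ell^5(nh^d)^{k-1})$ candidates, so the sites are sparse.

Now integrate out $(x_i,\delta_i)$ for $i\ge1$. Coin (b) cancels $f(x_i)$, and $E(1-\delta_i/\pi_*(x_i)\mid x_i)=-e(x_i)$. Up to a known constant and a relative error $O(h^s+n^{-t/d})$, each $i$ contributes
$$\nu h^d\int\Big\{H_{v_0}(v_i)-\frac{K_{v_0}(v_i)e(x_i)}{k-1}\Big\}dv_i=\nu h^d\Big\{1-\frac{e(x_0)}{k-1}+O(h^s)\Big\}.$$
The point $x_0$ contributes a known multiple of $\nu(1+e(x_0))F(dz)$. The first-order errors cancel, since by (8)
$$(1+e)\Big(1-\frac e{k-1}\Big)^{k-1}=1+O(h_0^{2s})=1+O(h^s).$$
So the accepted point has sub-probability law
$$c_3\nu(\nu h^d)^{k-1}\{1+O(h^s+n^{-t/d})\}F(dz)$$
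on the cell, with $c_3$ known. By (8), the leading factor is at least $2m$. Further independent thinning turns this law into a measure $\Lambda$ as in (7), with $u_n=h^s+n^{-t/d}$.

*Poisson counts.* Let $q=O(nh^d)$ be the $\Lambda$-mass of a cell. The $J$ layers give $j\sim\mathrm{Bin}(J,q)$ iid points in it. Keep a random subset of them, whose size is $i$ with probability
$$\sum_{r=i}^j\frac{(-1)^{r-i}}{i!\,(r-i)!}\,\frac{(j)_r}{(J)_r},\qquad(j)_r=j(j-1)\cdots(j-r+1).$$
These numbers are nonnegative, being alternating sums of nonincreasing terms. They add to one by the binomial theorem. Since $E(j)_r=(J)_rq^r$, the size equals $i$ with probability
$$\sum_{r=i}^J\frac{(-1)^{r-i}q^r}{i!\,(r-i)!}.$$
Its law is therefore within $O(q^{J+1})=O(qn^{-2})$ of Poisson$(q)$. The cells are independent and these errors add to $o(1)$. This proves (7). □

**Proof of Lemma 2.1.** Let $\theta_0$ be a nearest point of $\Theta$ to $T_0$, chosen measurably. Let $B_j$ be the symmetric $j$-linear form given by the $j$th derivative of $Q$ at $\theta_0$, divided by $j!$. Cauchy's estimates on the polydisc of radius $R/\sqrt D$ give
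$$|B_j(v_1,\dots,v_j)|\le MQ_{\theta_0}(D/R)^j|v_1|\cdots|v_j|.\tag{9}$$
Put $V_j=(T_j-\theta_0)1\{|T_j-\theta_0|\le3\eta\}$ and
$$\widehat Q=Q_{\theta_0}+\sum_{j=1}^JB_j(V_1,\dots,V_j).$$
Since $3\eta D/R=1/(4M)$, the sum is at most $Q_{\theta_0}/3$ in absolute value. Also $\sum_\omega B_j=0$. So $\widehat Q$ is a probability vector and (a) holds.

In (b), $u=\theta-\theta_0$ has $|u|\le2\eta$. If $|T_j-\theta_0|>3\eta$, then $|T_j-\theta|>\eta$ and $|T_j-\theta_0|\le3|T_j-\theta|$. Hence $|EV_j-u|\le3\zeta\eta$. By independence and (9),
$$|EB_j(V_1,\dots,V_j)-B_j(u,\dots,u)|\le MQ_{\theta_0}\,j\zeta(4M)^{-j}.$$
Compare with the series $Q_\theta=Q_{\theta_0}+\sum_{j\ge1}B_j(u,\dots,u)$, and bound its tail by (9). The total error is at most $(\zeta+2^{-J})Q_{\theta_0}$, and $Q_{\theta_0}\le MQ_\theta$. □

**Proof of Lemma 2.2.** Suppose that a round starts with $N>N_0$ indices not yet in blocks. Divide $[0,1]^d$ into $\lfloor(N/4B)^{1/d}\rfloor^d$ equal cubes. In each cube form as many disjoint sets of $B$ indices as possible. At most $N/4$ indices are left out.

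Let $v_i\in\mathbb Z^D$ list the monomials of $\lfloor nX_i\rfloor$. For one of the sets, put $\Sigma=\sum v_iv_i^T$. As long as some index has leverage $v_i^T\Sigma^+v_i>\ell^2/B$, remove it and update $\Sigma$.

The product of the nonzero eigenvalues of $\Sigma$ is an integer between 1 and $n^C$. A removal either lowers the rank or multiplies this product by one minus the leverage. Hence there are at most $D(1+CB/\ell)=o(B)$ removals. The indices that remain form a group $G$. Let $w_i$ be the coordinates of $(|G|\Sigma^+)^{1/2}v_i$ in an orthonormal basis of the range of $\Sigma$. Then (a) holds.

Split the ball of radius $\ell$ into at most $(C\ell b)^D$ sets of diameter at most $1/b$. Cut the indices whose $w_i$ lie in each set into blocks of size $b$. This gives (b), and leaves at most $b(C\ell b)^D=o(B)$ indices of $G$.

All indices not placed in blocks pass to the next round, and there are at most $N/2$ of them. So at most $2\ell$ rounds are needed. Finally, $d_G\le C(B/N)^{1/d}$, and the round contributes at most $CN(B/N)^{2s/d}$ to the sum in (c). □

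**Proof of Lemma 4.1.** Fix $\pi_0\in(p_{\min},1/(k-1))$, and divide $[0,1]^d$ into $N$ equal cubes. Call the concentric cube of half the side the *core*. Let $\phi_j$ be a rescaled copy of a fixed smooth bump, supported inside cube $j$, with $0\le\phi_j\le1$ and $\phi_j=1$ on the core.

For independent uniform signs $\sigma_j,\mu_j$, put
$$u_1=\pi_0\Big(1+a\sum_j\sigma_j\phi_j\Big),\qquad u_0=1-u_1\ \text{ in (I)},\qquad u_0=1-\pi_0\ \text{ in (II)}.$$
Let $f\propto u_0+u_1$ and $\pi=u_1/(u_0+u_1)$. Let $Y=\pm1$, placed in the first coordinate of $\mathbb R^p$, have conditional mean $a\sum_j\mu_j\phi_j(X)$. For small $c_1$, both conditions hold.

Given an $m$-tuple, let $\mathcal J$ index the cores that it hits. Let $y_j$ be the sign of $Y$ at its first point in core $j$. Define
$$T=\sum_{j\in\mathcal J}(y_j\mu_j-\tau\sigma_j-\beta a).$$
In (I) take $\tau=1-\pi_0$ and $(k-1)\pi_0<\beta<1$. In (II) take $\tau=1$, $\beta=(1-\pi_0)/2$ and $C_1=2/\beta$.

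*A true sample.* Fix the signs. Core $j$ is hit with probability $q(1+\chi\sigma_j)$, where $q\asymp m/N$. In (I), $\chi=0$. In (II), the mass of the core is proportional to $1+\pi_0a\sigma_j$, so the concavity of $x\mapsto1-(1-x)^m$ gives $0\le\chi\le\pi_0a$. Therefore
$$ET=qN\{(1-\beta)a-\tau\chi\}+O\Big(q\Big|\sum_j\sigma_j\Big|\Big).$$
The expression in braces is at least $ca$. By Chebyshev's inequality, $ET\ge2c_4am$ for all signs outside a set of prior probability $C/(Na^2)\le C/(ma^2)$. Changing one point changes $T$ by a bounded amount. For these signs, McDiarmid's inequality shows that $A=\{T\le c_4am\}$ has $F^m(A)\le e^{-cma^2}$.

*The output of a reduction.* Let the complete and incomplete cases be Poisson processes with intensities $2nu_1$ and $2nu_0$, and give the reduction $n$ of their points at random. This changes probabilities by $o(1)$. Given these processes and the output, all the signs are independent, with conditional means satisfying
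$$|\hat\mu_j|\le\tanh U_j,\qquad\hat\sigma_j=\tanh(U_j-V_j)\ge\tanh U_j-V_j .$$
Here $U_j=\sum_i\delta_i\operatorname{artanh}(a\phi_j(X_i))$, and
$$V_j=\sum_i(1-\delta_i)\operatorname{artanh}\frac{\pi_0a\phi_j(X_i)}{1-\pi_0}\ \text{ in (I)},\qquad V_j=2n\pi_0a\int\phi_j\ \text{ in (II)}.$$
The $j$th term of $T$ thus has conditional mean at most
$$(1-\tau)U_j+\tau V_j-\beta a.\tag{10}$$

In (II), this is nonpositive, because $V_j\le2na/N\le\beta a$. In (I), let $n_j\sim\mathrm{Poisson}(2n/N)$ count the data in cube $j$. Then (10) is at most
$$a\{(1+O(a^2))\pi_0n_j-\beta\}\le2a\,n_j1\{n_j\ge k\}\le2a\,(n_j)_k .$$
The sum of the right side over all $j$ has expectation $2aN(2n/N)^k=O(am\Delta)$.

In both cases the conditional variance of $T$ is at most $2m$. By the inequalities of Markov and Chebyshev, the prior average of $P\{\widehat{\mathbf Z}\notin A\}$ is at most $C\Delta+C/(ma^2)+o(1)$. Add the prior probability of the exceptional signs. If the total is below one, some nonexceptional choice of signs has both required properties. Otherwise $A=\emptyset$ has them. □

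**Proof of Lemma 4.2.** We use the following Bernoulli factory of Nacu and Peres (2005, Theorem 2). Let $I\subset(0,1)$ be a closed interval and $\Phi:I\to(0,1)$ real analytic. Then there is an algorithm that reads iid coins of unknown mean $q\in I$, stops after $N$ of them, and returns a coin of mean $\Phi(q)$, with $P_q\{N>j\}\le Ce^{-cj}$. The constants may be taken uniform on $I$, by compactness and the bound $P_{q'}\{N>j\}\le(1+C|q-q'|)^jP_q\{N>j\}$.

Suppose instead that the input comes from independent trials. Trial $j$ yields a coin with probability at least $c$, and that coin has mean $q+\epsilon_j$. With exact coins, the algorithm would reach trial $j$ with probability at most $Ce^{-cj}$. By coupling, if we stop after $\ell^2$ trials, the output has mean
$$\Phi(q)+O\Big(\sum_{j\le\ell^2}e^{-cj}|\epsilon_j|+e^{-c\ell^2}\Big).\tag{11}$$

For trial $j$, use an independent part of the sample with rate $\nu_j=\nu/(2j^2)$. Put $h_j=\nu_j^{-1/d}$, so that $h_j=o(h_0)$ for $1\le j\le\ell^2$. Write $C_x(r)=x+r([0,1]^d-x)$, a cube of side $r$ that contains $x$ and lies in $[0,1]^d$.

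(a) Fix $D$ small disjoint balls in $[0,1]^d$ around a set of points that is unisolvent for polynomials of degree less than $s$. With probability at least $c$, part $j$ has exactly $D$ points in $C_x(h_j)$, one in each ball after rescaling. Lagrange interpolation at $x$ then gives weights with $\sum|w_i|\le C_3$ and
$$\sum w_i\pi(X_i)=\pi(x)+O(h_j^s).$$
Toss a coin with probability $1/2+\sum w_i\delta_i/(4C_3)$. Its mean is $q+O(h_j^s)$, where $q=1/2+\pi(x)/(4C_3)$. Since $p_{\min}/(2\pi(x))$ is an analytic function of $q$ with values in $(0,1)$, (11) gives (a).

(b) Let $T=\lceil t\rceil$. Choose $w_1,\dots,w_T$ with $\sum_iw_ii^r=1\{r=0\}$ for $0\le r<T$. From part $j$ take independent subsamples of rates $\nu_j/(Ti^d)$, $i\le T$. Let $I_i$ indicate that the $i$th subsample has no point in $C_x(ih_j)$. Then $EI_i=\varphi(ih_j)$, where
$$\varphi(r)=\exp\Big\{-\frac1T\int_{[0,1]^d}f(x+r(v-x))\,dv\Big\}.$$
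The function $\varphi$ has bounded $C^t$ norm on $[0,1]$. So the bounded variable $\sum w_iI_i$ has mean $e^{-f(x)/T}+O(h_j^t)$. Convert it into a coin as in (a). Since $1/(2Lf(x))$ is an analytic function of $e^{-f(x)/T}$ with values in $(0,1)$, (11) gives (b).

(c) Let $\Pi(x,v)$ be the reproducing kernel of the polynomials of degree less than $s$ in $L_2[0,1]^d$, and put
$$\mathcal A\varphi(x)=\int_{[0,1]^d}\Pi(x,v)\varphi(x+h_0(v-x))\,dv,\qquad\pi_*=\frac{\mathcal A(f\pi)}{\mathcal Af}.$$
Taylor's formula gives $\|\mathcal A\varphi-\varphi\|_\infty\le Ch_0^s\|\varphi\|_{C^s}$. Since $\Pi$ is a polynomial, $\|\mathcal A\varphi\|_{C^s}\le C\|\varphi\|_{C^s}$. As $t\ge s$, the bounds on $e$ follow.

Split the sample into $\ell^2+1$ independent parts of equal rate $\nu'$. From part $j$ compute
$$T_j=(\nu'h_0^d)^{-1}\sum_i\Pi(x,v_i)\,(\delta_i,1),$$
the sum being over its points $X_i=x+h_0(v_i-x)$ in $C_x(h_0)$. These vectors are independent, with mean $\theta=(\mathcal A(f\pi)(x),\mathcal Af(x))$.

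Apply Lemma 2.1 with $\Omega=\{0,1\}$, $Q_z(1)=a_0+a_1z_2/z_1$, $J=\ell^2$ and
$$\Theta=\{\theta:1/(2L)\le\theta_2\le2L,\ p_1\le\theta_1/\theta_2\le2\}.$$
Here $R$, $M$ and $\eta$ are constants. Since $\nu'h_0^d\asymp\ell^3$, Bernstein's inequality for Poisson sums shows that both $\zeta$ and $P\{|T_0-\theta|>\eta\}$ are negligible. A draw from $\widehat Q$ is the required coin. □
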